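\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\Hel}{\mathsf{H}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\Fro}{\mathrm{F}}
\newcommand{\oa}{\overline{\alpha}}
\newcommand{\oh}{\overline{h}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\esc}{\varepsilon_{\mathsf{score}}}
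\newcommand{\ejac}{\varepsilon_{\mathsf{Jacobi}}}
\newcommand{\einit}{\varepsilon_{\mathsf{init}}}
\newcommand{\pdata}{p_{\mathsf{data}}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Probability Flow ODE Samplers Converge in Relative Error\\
at the Optimal Adaptive Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
After $T$ steps, the probability flow ODE sampler (DDIM) is known to be within total variation distance $\widetilde O(k/T)$ of a target of intrinsic dimension $k$. Such a bound allows the sampler to miss a mode of mass $k/T$ entirely. We prove that the discretization error of the same sampler is in fact \emph{multiplicative}. With exact scores, the generated density lies within a factor $1\pm\widetilde O(k/T)$ of the target density, outside a set whose probability is an arbitrarily high power of $1/T$. It follows that the KL divergence is $\widetilde O(k^2/T^2)$ in both directions. No smoothness of the data distribution is assumed. The main theorem covers learned scores under mean-square error conditions and contains the total variation theorem of Tang and Yan. We also show that the relative error $k/T$ is optimal for this sampler up to logarithmic factors, and that its total variation error can be as large as $k^{2/3}/T$.
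\end{abstract}

\setcounter{tocdepth}{2}\tableofcontents

\section{Introduction}

Score-based generative models produce data by undoing a noising procedure. A forward process
\[
X_0\to X_1\to\cdots\to X_T
\]
turns a draw from a distribution $\pdata$ on $\R^d$ into nearly Gaussian noise. A reverse process
\[
Y_T\to Y_{T-1}\to\cdots\to Y_1
\]
starts from noise and uses estimates of the scores $\nabla\log p_{X_t}$ to keep the law of $Y_t$ near that of $X_t$. The two standard reverse processes are the stochastic DDPM sampler \cite{ho} and the deterministic DDIM sampler \cite{ddim}. The latter discretizes the probability flow ODE \cite{song}.

For general targets, DDPM has KL error $\widetilde O(d/T)$ \cite{benton} and total variation (TV) error $\widetilde O(d/T)$ \cite{liyan-d}. The ODE sampler has the same TV rate \cite{lwcc}. When the support of $\pdata$ has intrinsic dimension $k$, the dimension $d$ can be replaced by $k$. This was established for DDPM in a line of work including \cite{liyan-adapt,liyan-d}. For the ODE sampler, Tang and Yan \cite{ty} and Liang, Huang and Chen \cite{lhc} proved the TV rate $\widetilde O(k/T)$. To our knowledge this is still the best general guarantee for that sampler. Stronger guarantees have since been obtained for other algorithms, which add noise \cite{jz,jy}, raise the order of the solver \cite{wh}, or use rejection sampling \cite{ccdr,settle}.

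A TV bound controls only additive errors. It says nothing about whether an event of probability below $k/T$ is generated at the right frequency, or generated at all. It gives no bound on the KL divergence, and it gives only $\sqrt{k/T}$ for the Hellinger distance. For stochastic samplers, KL bounds come from comparing Gaussian transition kernels. The ODE sampler has no such kernels, and its discretization error might conceivably pile up on a small fraction of the trajectories. This paper asks whether that can happen.

\paragraph{Our contributions.}
We show that it cannot. With the sampler, schedule and data assumptions of \cite{ty}, discretization changes the density by a factor $1\pm\widetilde O(k/T)$. The additive remainder consists of the score error, the initialization error and an arbitrarily high power of $1/T$ (Theorem~\ref{thm:main}). The lower half of this statement already implies the main theorem of \cite{ty}. With exact scores, the two halves together give Hellinger distance $\widetilde O(k/T)$ and KL divergence $\widetilde O(k^2/T^2)$ (Corollary~\ref{cor:kl}). We then construct targets on which the relative error is at least of order $k/T$ (Theorem~\ref{thm:lower}). Tang and Yan asked whether their rate is optimal. Theorem~\ref{thm:lower} answers this for relative error, and confines the worst-case TV error between $k^{2/3}/T$ and $k/T$, up to logarithmic factors.

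\section{Set-up}

We use the model of \cite{ty}, which we now recall.

\paragraph{Forward process.}
Let $X_0\sim\pdata$ and $X_t=\sqrt{1-\beta_t}\,X_{t-1}+\sqrt{\beta_t}\,W_t$ for $1\le t\le T$, with independent $W_t\sim\mathcal N(0,I_d)$. The schedule is
\begin{equation}\label{eq:schedule}
\beta_1=T^{-c_0},\qquad
\beta_{t+1}=\frac{c_1\log T}{T}\min\Big\{\beta_1\Big(1+\frac{c_1\log T}{T}\Big)^t,1\Big\},
\end{equation}
for constants $c_0\ge2$ and $c_1\ge4c_0$. Put $\alpha_t=1-\beta_t$ and $\oa_t=\prod_{i\le t}\alpha_i$. Given $X_0$, the law of $X_t$ is $\mathcal N(\sqrt{\oa_t}X_0,(1-\oa_t)I_d)$.

\paragraph{Score functions and score estimates.}
Let $s_t^\star=\nabla\log p_{X_t}$, and let $s_t$ be a continuously differentiable estimate of it. Writing $J_f$ for the Jacobian of $f$, set
\[
\esc^2=\frac1T\sum_{t=1}^T\E\|s_t(X_t)-s_t^\star(X_t)\|^2,\qquad
\ejac^2=\frac1T\sum_{t=1}^T\E\|J_{s_t}(X_t)-J_{s_t^\star}(X_t)\|_\Fro^2 .
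\]
These are no larger than the errors of the same names in \cite{ty}, which also include the squares of $(s_t-s_t^\star)^\top s_t^\star$ and $\Tr(J_{s_t}-J_{s_t^\star})$.

\paragraph{Probability flow ODE.}
For $t=T,\dots,2$, the sampler computes
\begin{equation}\label{eq:sampler}
Y_{t-1}=\frac{Y_t+\eta_t^\star s_t(Y_t)}{\sqrt{\alpha_t}},\qquad
\eta_t^\star=1-\oa_t-\sqrt{(1-\oa_t)(\alpha_t-\oa_t)} .
\end{equation}
The usual initialization is $Y_T\sim\mathcal N(0,I_d)$. We allow any initial law and write $\einit=\Hel(p_{X_T},p_{Y_T})$, where $\Hel$ is the Hellinger distance.

\paragraph{Notation.}
We identify a measure with its density when it has one. If finite measures $\nu,\nu'$ have densities $f,f'$ with respect to a common measure, their \emph{one-sided Hellinger distance} is
\[
\Hel_+(\nu\,\|\,\nu')=\Big(\int\big(\sqrt f-\sqrt{f'}\big)_+^2\Big)^{1/2}.
\]
It vanishes exactly when $\nu\le\nu'$, and $\Hel(\nu,\nu')^2=\Hel_+(\nu\|\nu')^2+\Hel_+(\nu'\|\nu)^2$. By Minkowski's inequality,
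\begin{equation}\label{eq:events}
\sqrt{\nu(\cB)}\le\sqrt{\nu'(\cB)}+\Hel_+(\nu\,\|\,\nu')\qquad\text{for every event }\cB .
\end{equation}
We write $\phi_\#\nu$ for the image of $\nu$ under $\phi$, $|\nu|$ for the total mass, $\varphi$ for the standard Gaussian density, and $\|v\|_\Sigma^2=v^\top\Sigma v$. The support of $\pdata$ is $\mathcal X$.

\section{Main results}

The conditions on the data are those of \cite{ty}.

\begin{assumption}\label{ass}
For some constant $c_R>0$, every $x\in\mathcal X$ satisfies $\|x\|\le T^{c_R}$.
\end{assumption}

\begin{definition}[Intrinsic dimension]
Let $\varepsilon_0=T^{-c_\varepsilon}$ for a constant $c_\varepsilon\ge c_0/2$, and let $N_{\varepsilon_0}(\mathcal X)$ be the covering number of $\mathcal X$ at radius $\varepsilon_0$. The target has intrinsic dimension $k\ge1$ if $\log N_{\varepsilon_0}(\mathcal X)\le C_{\mathsf{cover}}k\log T$, where $C_{\mathsf{cover}}\ge1$ is a fixed constant.
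\end{definition}

\begin{theorem}\label{thm:main}
Fix any $c_\delta\ge2$. There is a constant $c$, depending only on $c_\delta,c_0,c_1,C_{\mathsf{cover}}$, with the following property. Let $T\ge2$, let $\pdata$ satisfy Assumption~\ref{ass} and have intrinsic dimension $k$, and define
\[
\gamma_-=\frac{ck\log^3T}{T},\qquad \gamma_+=\frac{ck\log^4T}{T},\qquad
\cE=c(\esc+\ejac)\log T+2\einit+T^{-c_\delta}.
\]
Then the sampler \eqref{eq:sampler} satisfies
\begin{subequations}
\begin{align}
\Hel_+\big((1-\gamma_-)\,p_{X_1}\,\big\|\,p_{Y_1}\big)&\le\cE
&&\text{if }\gamma_-\le1,\label{eq:main-a}\\
\Hel_+\big(p_{Y_1}\,\big\|\,(1+\gamma_+)\,p_{X_1}\big)&\le\cE_+:=\cE+c\sqrt k\,\gamma_+\,\esc\log T
&&\text{if }\gamma_+\le1.\label{eq:main-b}
\end{align}
\end{subequations}
\end{theorem}

The initialization error is small in the usual settings. For $Y_T\sim\mathcal N(0,I_d)$ and large $T$, the inequality $\Hel^2\le\KL$ and the convexity of $\KL$ give
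\begin{equation}\label{eq:init}
\einit^2\le\oa_TT^{2c_R}+d\,\oa_T^2,\qquad\text{where }\oa_T\le T^{-c_1/3}\text{ by Lemma~\ref{lem:schedule}}.
\end{equation}
For $Y_T\sim\mathcal N(0,(1-\oa_T)I_d)$ the term $d\,\oa_T^2$ is absent, so nothing depends on $d$.

\begin{corollary}\label{cor:kl}
In the setting of Theorem~\ref{thm:main}, suppose that the scores are exact, $Y_T\sim\mathcal N(0,I_d)$ and $d\le T^{c_R}$. Take $c_\delta\ge4c_R+2c_0+6$ and $c_1\ge6(c_R+c_\delta+1)$. If $\gamma_+\le1/4$, then
\[
\Big|\frac{p_{Y_1}(x)}{p_{X_1}(x)}-1\Big|\le2\gamma_+
\]
outside a set of probability at most $T^{-c_\delta}$ under each of the two laws, and
\[
\KL(p_{X_1}\|p_{Y_1})+\KL(p_{Y_1}\|p_{X_1})\le9\gamma_+^2=O\Big(\frac{k^2\log^8T}{T^2}\Big).
\]
\end{corollary}

The next result shows that $\gamma_+$ cannot be reduced by more than a factor of order $\log^2T$. It uses exact scores and exact initialization, so discretization is the only source of error.

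\begin{theorem}\label{thm:lower}
Let $s_t=s_t^\star$ and $Y_T\sim p_{X_T}$. There is a constant $c'>0$ such that, for all large $T$ and all $1\le k\le c'T/\log^2T$, each of the following holds for some target supported on at most $T^k$ points of a Euclidean unit ball.
\begin{enumerate}
\item[(a)] There is an event $\cB$ with $\PP(X_1\in\cB)\ge c'/\sqrt{k\log T}$ and
\[
\PP(Y_1\in\cB)\ge\Big(1+\frac{c'k\log^2T}{T}\Big)\PP(X_1\in\cB).
\]
\item[(b)] $\TV(p_{X_1},p_{Y_1})\ge c'k^{2/3}/T$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} is proved in Section~\ref{sec:proof}, and the other two results in Appendix~\ref{app:other}. We record some consequences.

\begin{itemize}
\item \emph{The TV bound is a special case.} By \eqref{eq:events} and \eqref{eq:main-a}, $(1-\gamma_-)\PP(X_1\in\cB)-\PP(Y_1\in\cB)\le2\cE$ for every $\cB$. Hence
\[
\TV(p_{X_1},p_{Y_1})\le\gamma_-+2\cE .
\]
This is \cite[Theorem 1]{ty}, with the same powers of $\log T$, smaller score errors and no $\log d$ term. (That paper takes the initial TV error to be at most $T^{-99}$, which makes $\einit$ negligible.)

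\item \emph{Rare events.} When $\gamma_+\le1$, every event satisfies
\[
\Big|\sqrt{\PP(Y_1\in\cB)}-\sqrt{\PP(X_1\in\cB)}\Big|\le\gamma_+\sqrt{\PP(X_1\in\cB)}+\cE_+ .
\]
So $\widetilde O(k/\epsilon)$ steps give relative accuracy $O(\epsilon)$ for all events of probability at least $(\cE_+/\epsilon)^2$. A TV bound needs about $k/(\epsilon\,\PP(X_1\in\cB))$ steps for the same conclusion.

\item \emph{Hellinger distance and batches of samples.} When $\gamma_+\le1$, the triangle inequality gives $\Hel(p_{X_1},p_{Y_1})\le2\gamma_++2\cE_+$. With accurate scores, $n$ independent outputs are therefore within TV distance $\widetilde O(\sqrt n\,k/T)$ of $n$ independent draws from $p_{X_1}$. The TV theorem gives $\widetilde O(nk/T)$.

\item \emph{Learned scores.} The learned update maps need not be injective, although the change of variables in the proof of \cite[Lemma 3]{ty} presupposes this. The extra term in \eqref{eq:main-b} is $O(\cE)$ once $T\ge k^{3/2}\log^4T$, and it does not appear in \eqref{eq:main-a}.
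\end{itemize}

We close with a comparison to other work. The TV theorem of \cite{lhc} has the same rate as that of \cite{ty}, and also requires accurate second derivatives of the scores. KL error $\widetilde O(d^2/T^2)$ was proved in \cite{jz}, and a higher-order rate in \cite{jy}, for samplers that add fresh noise after each ODE step. R\'enyi bounds for DDPM appear in \cite{renyi}. These results rely on the injected noise. The randomized samplers of \cite{ccdr} and \cite{settle} reach high accuracy with $\widetilde O(k)$ and $\widetilde O(\sqrt k)$ queries. They are faster than \eqref{eq:sampler}, and our results make no claim about the best possible algorithm. As for lower bounds, the order $1/T$ is known to be tight for DDIM on Gaussian targets \cite{jlcl}. Theorem~\ref{thm:lower} concerns the dependence on $k$.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Like \cite{lwcc,ty}, we follow the density ratio along trajectories. With exact scores, the change of its logarithm in one step is a difference of two nonnegative terms. A TV bound needs only the \emph{mean} of one of them. We bound the sums of both along \emph{almost every trajectory}. The first sum telescopes (Step 2). The second is controlled by a tail estimate that uses the contractivity of the inverse update (Step 3).

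\subsection{Step 1: preliminaries}

Define $a_t=\sqrt{\oa_t/(1-\oa_t)}$ and
\[
h_t=\frac{a_{t-1}}{a_t}-1=\sqrt{\frac{1-\oa_t}{\alpha_t-\oa_t}}-1,\qquad
\oh=\frac{2c_1\log T}{T},\qquad \tau_t=\sum_{j>t}h_j .
\]
With a large absolute constant $C_0$, set
\[
K=\log N_{\varepsilon_0}(\mathcal X)+4,\qquad L=(2c_1+2c_\delta+2)\log T,\qquad
M=C_0(K+L),\qquad \eta=e^{-M/128}.
\]
Then $M=O(k\log T)$. By taking $c$ large, we may assume that $T$ is large and that
\begin{equation}\label{eq:small}
\oh ML\le c_*\ \text{ when proving \eqref{eq:main-a}},\qquad
\oh ML^2\le c_*\ \text{ when proving \eqref{eq:main-b}},
\end{equation}
where $c_*$ is a small absolute constant. Lemma~\ref{lem:schedule} gives $h_t\le\oh$, so $\tau_t\le L$. The letter $C$ denotes absolute constants that may change between lines. We choose $C_0$ so large that, for each such constant,
\begin{equation}\label{eq:negligible}
CTLM^2\eta^{1/4}\le e^{-2L}.
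\end{equation}

Let $p_t$ and $q_t$ be the laws of $X_t/\sqrt{1-\oa_t}$ and $Y_t/\sqrt{1-\oa_t}$. This rescaling does not change $\Hel_+$. Writing $\mu=\pdata$, we have $p_t(z)=\int\varphi(z-a_tx)\,\mu(\mathrm dx)$. The posterior of $X_0$ at the point $z$ is
\[
\pi_{t,z}(\mathrm dx)=e^{i}\,\mu(\mathrm dx),\qquad i=\log\frac{\varphi(z-a_tx)}{p_t(z)} .
\]
We write $\av{\cdot}$ for the average over $x\sim\pi_{t,z}$, and $\E_t$ for the average over $z\sim p_t$. With $u=a_tx$, define
\begin{gather*}
m=\av u,\qquad \Delta=u-m,\qquad \zeta=z-m,\qquad \Sigma=\av{\Delta\Delta^\top},\qquad S=\Tr\,\Sigma,\\
D=\av i\ge0,\qquad \Phi=D-S/2,\qquad U=|i|+\|\Delta\|^2 .
\end{gather*}
The index $t$ and the argument $z$ are omitted when they are clear. Differentiation gives $\nabla\log p_t=-\zeta$ and $J_m=\Sigma$.

In these coordinates, the update \eqref{eq:sampler} is the map
\[
\phi_t(z)=z+h_t\big(m_t(z)+b_t(z)\big),\qquad
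b_t(z)=\sqrt{1-\oa_t}\,(s_t-s_t^\star)\big(\sqrt{1-\oa_t}\,z\big).
\]
The exact update $\phi_t^\star(z)=z+h_tm_t(z)$ is the gradient of a smooth $1$-strongly convex function. It is therefore a diffeomorphism of $\R^d$ that does not decrease distances. We may assume that the score errors are finite. Put $\varepsilon_t^2=\E_t[\|b_t\|^2+\|J_{b_t}\|_\Fro^2]$ and $\varepsilon=\esc+\ejac$. By Cauchy--Schwarz,
\begin{equation}\label{eq:errsum}
\sum_th_t\varepsilon_t\le L\varepsilon,\qquad \sum_th_t\varepsilon_t^2\le L\varepsilon^2,\qquad
\sum_th_t(\E_t\|b_t\|^2)^{1/2}\le L\esc .
\end{equation}

The intrinsic dimension enters only through the typical sets
\[
\cT_t=\{z:\av{e^{U/32}}\le e^{M/64}\}.
\]

\begin{lemma}\label{lem:typical}
We have $p_t(\cT_t^c)\le\eta$, and $\E_t\av{e^{jU/M}}\le e^{j/2}$ for real $0\le j\le M/32$. On $\cT_t$, for the same $j$ and every $v\in\R^d$,
\[
\av{e^{jU/M}}\le e^{j/2},\qquad D+S\le\av U\le\frac M2,\qquad
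\av{U^2\one_{U>M}}\le\frac1{16},\qquad \log\av{e^{v^\top\Delta}}\le CM\|v\|^2 .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:typical}.\end{proof}

\subsection{Step 2: bounding the density ratio over one step}

The argument of \cite{ty} bounds $p_{t-1}(\phi_t(z))/p_t(z)$ from below by Jensen's inequality. The gap in that inequality is a KL divergence between consecutive posteriors. The next lemma bounds it by an increment of $\Phi$.

\begin{lemma}\label{lem:step}
Let $z,b\in\R^d$, $h=h_t$, $z'=z+h(m+b)$ and $\kappa=\KL(\pi_{t,z}\|\pi_{t-1,z'})$. Let primes denote quantities at $(t-1,z')$. Then
\begin{align}
\log\frac{p_{t-1}(z')}{p_t(z)}&=\kappa-\Big(h+\frac{h^2}2\Big)S-h\zeta^\top b-\frac{h^2}2\|b\|^2,\label{eq:identity}\\
\kappa&\le h(\Phi'-\Phi)+\frac{h^2}2(S+S')+(1+h)\log\av{e^{hb^\top\Delta}}.\label{eq:lyap}
\end{align}
The value $\kappa^\star$ of $\kappa$ at $b=0$ satisfies $\kappa^\star\le hM$ on $\cT_t$, and $\E_te^{2\kappa^\star}\le2$.
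\end{lemma}
\begin{proof}See Appendix~\ref{app:step}.\end{proof}

Define
\[
\xi_t(z)=\log\frac{p_{t-1}(\phi_t(z))\,|\det J_{\phi_t}(z)|}{p_t(z)},
\]
and define $\xi_t^\star$ in the same way from $\phi_t^\star$. By \eqref{eq:identity} and $0\le x-\log(1+x)\le x^2/2$ for $x\ge0$,
\begin{equation}\label{eq:xistar}
\xi^\star=\kappa^\star-\lambda,\qquad
\lambda:=\Big(h+\frac{h^2}2\Big)S-\log\det(I+h\Sigma)\in\Big[0,\frac{h^2}2\big(S+\|\Sigma\|_\Fro^2\big)\Big].
\end{equation}
The learned update behaves similarly on a large set.

\begin{lemma}\label{lem:learned}
For $2\le t\le T$ there is a function $r_t\ge0$ with $\E_tr_t^2\le C\varepsilon_t^2$ such that the set $\cR_t=\{z\in\cT_t:h_tr_t(z)^2\le1\}$ has the following properties.
\begin{enumerate}
\item[(i)] The map $\phi_t$ is injective on $\cR_t$.
\item[(ii)] On $\cR_t$ we have $\xi\ge-\lambda-hr$. If in addition $z'=\phi_t(z)\in\cT_{t-1}$, then
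\[
\xi\le\oh(\Phi'-\Phi)+\oh hM+hr+hr^2 .
\]
\item[(iii)] $p_t(\cR_t^c)+p_{t-1}(\phi_t(\cR_t)^c)\le Ch_t\varepsilon_t^2+e^{-L}$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:learned}.\end{proof}

\subsection{Step 3: bounding the accumulated curvature}

By \eqref{eq:xistar}, it remains to control $\sum_th_t\|\Sigma_t\|_\Fro^2$ along a trajectory. The corresponding sum of means is $\widetilde O(k)$, and this is what \cite{ty} uses. The pointwise bound $\|\Sigma\|_\Fro\le M$ on the typical sets gives only $\widetilde O(k^2)$. The following lemma, which is the main step of the proof, gives $\widetilde O(k)$ with overwhelming probability.

\begin{lemma}\label{lem:curv}
Suppose $\oh ML^2\le c_*$. There are smooth functions $g_t\ge0$, with $\|\Sigma_t\|_\Fro^2\le g_t+1$ on $\cT_t$, and a number $A_\star\le CML^2$ such that the following holds. The functions defined by
\[
A_T=0,\qquad A_{t-1}\circ\phi_t^\star=A_t+h_tg_t
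\]
satisfy $\|\nabla A_t\|\le4M\sqrt{A_t}$ on $\R^d$ for $1\le t\le T$, and $p_t(A_t+h_tg_t>A_\star)\le e^{-L}$ for $2\le t\le T$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:curv}.\end{proof}

\subsection{Step 4: bounding the one-sided Hellinger distances}

We compare $q_t$ with a lower and an upper envelope, using the properties of $\Hel_+$ in Lemma~\ref{lem:H}. We also use the following fact about nonnegative sequences, which is immediate by induction:
\begin{equation}\label{eq:rec}
\delta_{t-1}^2\le(\delta_t+x_t)^2+y_t\ \ (2\le t\le T)\quad\Longrightarrow\quad
\delta_1\le\sum_tx_t+\Big(\delta_T^2+\sum_ty_t\Big)^{1/2}.
\end{equation}

\paragraph{The lower envelope.}
Let
\[
f_t=p_t\one_{\cT_t}\exp\big(-\oh(\Phi_t+M+M\tau_t)\big),\qquad \delta_t=\Hel_+(f_t\|q_t).
\]
Since $|\Phi_t|\le M/2$ on $\cT_t$, we have $e^{-2\oh ML}p_t\one_{\cT_t}\le f_t\le p_t$. In particular $\delta_T\le\einit$. On $\cR_t$ we have $hr^2\le1$ and $hr\le\sqrt h$, so Lemma~\ref{lem:learned}(ii) gives
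\[
f_{t-1}(\phi_t(z))\,|\det J_{\phi_t}(z)|\le f_t(z)\,e^{hr+hr^2}\le(1+hr)^2f_t(z)+3hr^2p_t(z).
\]
(The left side is zero if $\phi_t(z)\notin\cT_{t-1}$.) By Lemma~\ref{lem:learned}(i), we may change variables on $\cR_t$. This yields
\[
f_{t-1}\le(\phi_t)_\#\big((1+hr)^2f_t\big)+\nu_t,\qquad
|\nu_t|\le3h\E_tr^2+p_{t-1}(\phi_t(\cR_t)^c)\le Ch_t\varepsilon_t^2+e^{-L}.
\]
Also $\Hel_+((1+hr)^2f_t\|f_t)\le Ch_t\varepsilon_t$. Lemma~\ref{lem:H} therefore gives
\[
\delta_{t-1}^2\le(\delta_t+Ch_t\varepsilon_t)^2+Ch_t\varepsilon_t^2+e^{-L}.
\]
By \eqref{eq:rec} and \eqref{eq:errsum}, $\delta_1\le CL\varepsilon+\einit+\sqrt{Te^{-L}}$. For large $c$ we have $2\oh ML\le\gamma_-$, so $(1-\gamma_-)p_1\le f_1+p_1\one_{\cT_1^c}$. Hence the left side of \eqref{eq:main-a} is at most $\delta_1+\sqrt\eta\le\cE$.

\paragraph{The upper envelope.}
Let
\[
F_t=p_te^{\Psi_t},\qquad \Psi_t=\oh\big(\min\{A_t,A_\star\}+M\tau_t\big),\qquad
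\cR_t^+=\cR_t\cap\{A_t+h_tg_t\le A_\star\}.
\]
For large $c$ we have $p_t\le F_t\le(1+\gamma_+)p_t\le2p_t$. By Lemma~\ref{lem:curv}, $\Psi_t$ is Lipschitz with constant
\[
\Lambda=4\oh M\sqrt{A_\star}\le C\oh M^{3/2}L\le\sqrt k\,\gamma_+ .
\]
For $z\in\cR_t^+$, this and \eqref{eq:xistar} give
\[
\Psi_{t-1}(\phi_t(z))\ge\Psi_{t-1}(\phi_t^\star(z))-\Lambda h\|b\|
=\Psi_t(z)+\oh h(g+M)-\Lambda h\|b\|\ge\Psi_t(z)+\lambda-\Lambda h\|b\| .
\]
Put $\tilde r=r+\Lambda\|b\|$. Lemma~\ref{lem:learned}(i) and (ii) now yield
\begin{equation}\label{eq:super}
F_{t-1}\ge(\phi_t)_\#\big(\one_{\cR_t^+}e^{-h\tilde r}F_t\big).
\end{equation}

Discard a trajectory as soon as it leaves these sets. That is, let $\tilde q_T=q_T$ and $\tilde q_{t-1}=(\phi_t)_\#(\one_{\cR_t^+}\tilde q_t)$, so that $\tilde q_t\le q_t$. This time define
\[
\delta_t^2=\Hel_+(\tilde q_t\|F_t)^2+\tfrac12(1-|\tilde q_t|).
\]
Again $\delta_T\le\einit$. Split $\Hel_+(\tilde q_t\|F_t)^2=\delta_{\mathrm{in}}^2+\delta_{\mathrm{out}}^2$ into the integrals over $\cR_t^+$ and over its complement. By \eqref{eq:super} and Lemma~\ref{lem:H},
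\[
\Hel_+(\tilde q_{t-1}\|F_{t-1})\le\delta_{\mathrm{in}}+x_t,\qquad x_t:=h_t(\E_t\tilde r^2)^{1/2}.
\]
Let $y_t=F_t((\cR_t^+)^c)$. Lemmas~\ref{lem:learned} and~\ref{lem:curv} give $y_t\le Ch_t\varepsilon_t^2+4e^{-L}$. By \eqref{eq:events}, applied to the restrictions to $(\cR_t^+)^c$, the mass discarded in this step is at most $(\sqrt{y_t}+\delta_{\mathrm{out}})^2\le2y_t+2\delta_{\mathrm{out}}^2$. Therefore
\[
\delta_{t-1}^2\le(\delta_{\mathrm{in}}+x_t)^2+\delta_{\mathrm{out}}^2+\tfrac12(1-|\tilde q_t|)+y_t\le(\delta_t+x_t)^2+y_t .
\]
Lemma~\ref{lem:H} gives $\Hel_+(q_1\|F_1)^2\le2\delta_1^2$. With \eqref{eq:rec} and \eqref{eq:errsum}, we conclude that
\[
\Hel_+\big(q_1\|(1+\gamma_+)p_1\big)\le CL(\varepsilon+\Lambda\esc)+\sqrt2\,\einit+\sqrt{8Te^{-L}}\le\cE_+ .
\]
This proves \eqref{eq:main-b}.\qed

\section{Discussion}

The discretization error of the probability flow ODE sampler is a relative error of order $k/T$, up to logarithmic factors, and this order is optimal. Apart from qualitative boundedness and the initialization error, the proof of Theorem~\ref{thm:main} uses the data only through the bound $\E_t\av{e^i}\le e^K$. So the metric entropy may be replaced by $\log(1+\chi^2)$, where $\chi^2$ is the $\chi^2$-divergence of the law of $(X_0,X_1)$ from the product of its marginals.

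Three questions remain open. We have not lowered the exponent of $k$ in the TV upper bound, and the worst-case exponent may lie anywhere between $2/3$ and $1$. We do not know whether the extra score term in \eqref{eq:main-b} is necessary when $T<k^{3/2}$. Finally, the examples in Theorem~\ref{thm:lower} have very large ambient dimension (up to $T^k$), and it would be useful to have examples with $d$ comparable to $k$.

\appendix
\section{Proof of auxiliary lemmas}

\subsection{Proof of Lemma~\ref{lem:typical}}\label{app:typical}

Partition $\mathcal X$ into at most $N_{\varepsilon_0}(\mathcal X)$ cells of diameter at most $2\varepsilon_0$. For a cell $\mathcal C$ of positive mass, Jensen's inequality gives
\[
\frac1{p_t(z)}\le\frac1{\mu(\mathcal C)^2}\int_{\mathcal C}\frac{\mu(\mathrm d\tilde x)}{\varphi(z-a_t\tilde x)} .
\]
Write $\tilde u=a_t\tilde x$. For $x,\tilde x\in\mathcal C$ we have $\int\varphi(z-u)^2/\varphi(z-\tilde u)\,\mathrm dz=e^{\|u-\tilde u\|^2}\le e^4$, because $a_t\varepsilon_0\le a_1\varepsilon_0\le1$. So each cell contributes at most $e^4$ to $\E_t\av{e^i}$, and $\E_t\av{e^i}\le e^K$. Since $\E_t\av{e^{-i}}=1$, we get $\E_t\av{e^{|i|}}\le2e^K$.

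Let $\tilde i$ be the value of $i$ at $\tilde x$. Jensen's inequality and Cauchy--Schwarz give
\begin{align*}
\E_t\av{e^{\|\Delta\|^2/16}}
&\le\iiint e^{\|u-\tilde u\|^2/16}e^{i+\tilde i}\,p_t\,\mathrm dz\,\mathrm d\mu\,\mathrm d\mu\\
&\le\Big(\iiint e^{\|u-\tilde u\|^2/8}e^{(i+\tilde i)/2}\,p_t\,\mathrm dz\,\mathrm d\mu\,\mathrm d\mu\Big)^{1/2}
\big(\E_t\av{e^{i/2}}^2\big)^{1/2}\le e^{K/2}.
\end{align*}
The first factor equals one because $\int\sqrt{\varphi(z-u)\varphi(z-\tilde u)}\,\mathrm dz=e^{-\|u-\tilde u\|^2/8}$. One more application of Cauchy--Schwarz gives $\E_t\av{e^{U/32}}\le(2e^K)^{1/32}e^{K/4}\le e^K$.

Markov's inequality now yields $p_t(\cT_t^c)\le e^{K-M/64}\le\eta$. The bounds on $e^{jU/M}$ and $\av U$ follow from Jensen's inequality. On $\cT_t$ we have $\av{U^2\one_{U>M}}\le M^2e^{-M/32}e^{M/64}\le1/16$. Finally, $\Delta$ is centered and $\av{e^{\|\Delta\|^2/M}}\le2$ on $\cT_t$. The last claim is then the standard bound on the moment generating function of a centered sub-Gaussian variable \cite[Proposition 2.5.2]{versh}.\qed

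\subsection{Proof of Lemma~\ref{lem:step}}\label{app:step}

We have $z-u=\zeta-\Delta$, so $i-D=\zeta^\top\Delta-\frac12(\|\Delta\|^2-S)$. Also $z'-a_{t-1}x=\zeta+hb-(1+h)\Delta$. Expanding the squares gives
\[
\log\frac{\varphi(z'-a_{t-1}x)}{\varphi(z-a_tx)}=w-\Big(h+\frac{h^2}2\Big)S-h\zeta^\top b-\frac{h^2}2\|b\|^2,
\]
where
\begin{equation}\label{eq:w}
w=h(i-D)-\frac{h(1+h)}2\big(\|\Delta\|^2-S\big)+h(1+h)\,b^\top\Delta,\qquad \av w=0 .
\end{equation}
Thus $\pi_{t-1,z'}=e^w\pi_{t,z}/\av{e^w}$ and $\kappa=\log\av{e^w}$. Averaging the ratio of Gaussian densities over $\pi_{t,z}$ proves \eqref{eq:identity}.

Let $\av{\cdot}'$ be the average over $\pi_{t-1,z'}$, and let $\tilde\kappa=\KL(\pi_{t-1,z'}\|\pi_{t,z})$. Then $\av w'=\kappa+\tilde\kappa$ and $\av i'=D'-\tilde\kappa$. Averaging \eqref{eq:w} gives
\[
\kappa=h(D'-D)+\frac{h(1+h)}2\big(S-\av{\|\Delta\|^2}'\big)+(1+h)\big(\av{hb^\top\Delta}'-\tilde\kappa\big).
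\]
Here $(1+h)\av{\|\Delta\|^2}'\ge S'/(1+h)\ge(1-h)S'$. By the Donsker--Varadhan inequality, $\av{hb^\top\Delta}'-\tilde\kappa\le\log\av{e^{hb^\top\Delta}}$. This proves \eqref{eq:lyap}.

Let $w^\star$ be the value of $w$ at $b=0$. Then
\begin{equation}\label{eq:wstar}
|w^\star|\le h(U+\av U),
\end{equation}
so $e^{\kappa^\star}\le\av{e^{2hU}}$ and $e^{2\kappa^\star}\le\av{e^{4hU}}$ by Jensen's inequality. The last two claims follow from Lemma~\ref{lem:typical} and \eqref{eq:small}.\qed

\subsection{Proof of Lemma~\ref{lem:learned}}\label{app:learned}

\paragraph{Definition of $r$.}
We use a dimension-free Lusin--Lipschitz estimate in the spirit of \cite{abt}, proved with the Gaussian rotation of Maurey and Pisier \cite{pisier}. Let $X_0,W,\widetilde W$ be independent, with $W,\widetilde W$ standard Gaussian. Put
\[
Z^\theta=a_tX_0+W\cos\theta+\widetilde W\sin\theta,\qquad
G(z)=\E\Big[\sup_{0<\theta\le1}\frac{\|b(Z^\theta)-b(Z^0)\|}{\theta}\,\Big|\,Z^0=z\Big].
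\]
The conditional law is defined for every $z$ by drawing $X_0\sim\pi_{t,z}$ and setting $W=z-a_tX_0$.

The process $\theta\mapsto\|\partial_\theta b(Z^\theta)\|$ is stationary and $2\pi$-periodic. Its second moment is $\E_t\|J_b\|_\Fro^2$, because $\partial_\theta Z^\theta$ is standard Gaussian and independent of $Z^\theta$. The supremum above is at most the one-sided maximal function of this process at $0$. Stationarity and the $L^2$ Hardy--Littlewood inequality on the circle give $\E_tG^2\le C\E_t\|J_b\|_\Fro^2$.

For a vector field $v$ in the Gaussian Sobolev space, $\E(W^\top v(W)-\Tr J_v(W))^2\le\E\|v(W)\|^2+\E\|J_v(W)\|_\Fro^2$ \cite[Proposition 1.3.1]{nualart}. Apply this conditionally on $X_0$, and use $\E[W\mid Z^0=z]=\zeta$. This gives $\E_t(\Tr J_b-\zeta^\top b)^2\le\varepsilon_t^2$. Therefore
\[
r:=\|b\|+\|J_b\|_\Fro+|\Tr J_b-\zeta^\top b|+G
\]
satisfies $\E_tr^2\le C\varepsilon_t^2$. Note that $hr\le\sqrt h$ on $\cR_t$.

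\paragraph{Proof of (i).}
Suppose $z,\tilde z\in\cR_t$ have the same image and $s=\|z-\tilde z\|>0$. Since $\phi_t^\star$ does not decrease distances,
\begin{equation}\label{eq:collision}
s\le h\|b(z)-b(\tilde z)\|\le2\sqrt h .
\end{equation}
Take $\theta=2s\le1$, and compare the laws of $Z^\theta$ given $Z^0=z$ and given $Z^0=\tilde z$. By the chain rule and Lemma~\ref{lem:typical}, their KL divergence is at most
\[
\log\av{e^{(\tilde z-z)^\top\Delta}}+\frac{s^2}{2\tan^2\theta}\le CMh+\frac18\le\frac14 .
\]
By Pinsker's inequality, their TV distance is less than $1/2$. By Markov's inequality, the set $\{y:\|b(y)-b(z)\|\le4\theta G(z)\}$ has probability at least $3/4$ under the first law. The corresponding set for $\tilde z$ has probability at least $3/4$ under the second law. So the two sets intersect, and $\|b(z)-b(\tilde z)\|\le8s(G(z)+G(\tilde z))$. With \eqref{eq:collision} this gives $s\le16\sqrt h\,s<s$, a contradiction.

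\paragraph{Proof of (ii).}
Write $J_{\phi_t}=(I+h\Sigma)(I+P)$, where $P=h(I+h\Sigma)^{-1}J_b$. Then
\begin{equation}\label{eq:P}
\|P\|_\Fro\le h\|J_b\|_\Fro,\qquad |\Tr P-h\Tr J_b|\le h^2S\|J_b\|_\Fro .
\end{equation}
On $\cR_t$ we have $\|P\|_\Fro\le1/2$, so the power series of the logarithm gives $|\log\det(I+P)-\Tr P|\le\|P\|_\Fro^2$. By \eqref{eq:identity}, \eqref{eq:P} and $hS\le1/2$,
\[
|\xi-\kappa+\lambda|=\Big|\log\det(I+P)-h\zeta^\top b-\frac{h^2}2\|b\|^2\Big|\le hr .
\]
The lower bound follows because $\kappa\ge0$. For the upper bound, use $\lambda\ge0$ and $\kappa\le(\oh/h)\kappa$. By \eqref{eq:lyap} and Lemma~\ref{lem:typical},
\[
\frac{\oh}{h}\,\kappa\le\oh(\Phi'-\Phi)+\oh hM+C\oh M\,h\|b\|^2,
\]
and $C\oh M\le1$ by \eqref{eq:small}.

\paragraph{Proof of (iii).}
Markov's inequality gives $p_t(\cR_t^c)\le\eta+Ch\varepsilon_t^2$. To treat the image, define
\[
\Xi=h^{-1}\Tr P+b^\top\nabla\log p_{t-1}(\phi_t^\star(z)),\qquad
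Q=\big\langle e^{w^\star}(1+hS+2\|\Delta\|)\big\rangle .
\]
Since $\nabla^2\log p_{t-1}\succeq-I$, on $\cR_t$ we have
\begin{equation}\label{eq:firstorder}
\xi\ge\xi^\star+h\Xi-h^2r^2 .
\end{equation}
Next, $\nabla\log p_{t-1}(\phi_t^\star(z))=(1+h)e^{-\kappa^\star}\av{e^{w^\star}\Delta}-\zeta$. Together with \eqref{eq:P} and $\xi^\star\le\kappa^\star$, this gives $e^{\xi^\star}|\Xi|\le rQ$ everywhere. Also $Q\ge e^{\kappa^\star}\ge\max\{1,e^{\xi^\star}\}$. By \eqref{eq:wstar} and $h\le1/M$, we have $Q\le3\sqrt M\av{e^{4U/M}}$. So Lemma~\ref{lem:typical} gives $Q^2\le CM$ on $\cT_t$ and $\E_tQ^4\le CM^2$.

The $C^1$ vector field $p_{t-1}\cdot b\circ(\phi_t^\star)^{-1}$ and its divergence are thus integrable, so the divergence integrates to zero. After the change of variables $\phi_t^\star$, this says $\E_t[e^{\xi^\star}\Xi]=0$. Also $\E_te^{\xi^\star}=1$. By (i) and \eqref{eq:firstorder},
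\[
p_{t-1}(\phi_t(\cR_t)^c)=1-\E_t[\one_{\cR_t}e^\xi]
\le\E_t\big[\one_{\cR_t^c}e^{\xi^\star}(1+h|\Xi|)\big]+2h^2\E_tr^2,
\]
where we used $e^{\xi^\star}\le2$ on $\cT_t$. Now $e^{\xi^\star}(1+h|\Xi|)\le e^{\xi^\star}+hr^2+hQ^2$. On $\cT_t\setminus\cR_t$, where $hr^2>1$, this is at most $4hr^2$. On $\cT_t^c$ it is at most $hr^2+2Q^2$. Hence $p_{t-1}(\phi_t(\cR_t)^c)\le Ch\varepsilon_t^2+CM\sqrt\eta$, and \eqref{eq:negligible} finishes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:curv}}\label{app:curv}

Only the exact maps appear in this proof. A trajectory is a sequence with $z_{t-1}=\phi_t^\star(z_t)$, and a quantity with index $t$ is evaluated at $z_t$. Define
\[
\chi=(z-u)^\top\Delta+S=(i-D)-\tfrac12\big(\|\Delta\|^2-S\big),\qquad V=\av{\chi^2}\le\av{U^2}.
\]
We will bound $\sum_th_tV_t$ along every typical trajectory. An integration by parts then transfers this bound to $\sum_th_t\|\Sigma_t\|_\Fro^2$.

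\paragraph{The functions $g_t$ and an energy inequality.}
For independent posterior copies $u_1,\dots,u_4$ of $u$, let
\[
g=\av f,\qquad f=\min\Big\{\tfrac14\big[(u_1-u_2)^\top(u_3-u_4)\big]^2,\;4M^2\Big\}.
\]
Without the truncation, the average would equal $\|\Sigma\|_\Fro^2$. The untruncated expression is at most $4\max_jU_j^2$. Hence
\[
0\le\|\Sigma\|_\Fro^2-g\le16\av{U^2\one_{U>M}},
\]
and the right side is at most $1$ on $\cT_t$. Since $f$ does not depend on $z$, for every vector $v$,
\[
v^\top\nabla g=\Big\langle f\sum_{j=1}^4v^\top\Delta_j\Big\rangle\le4M\sqrt g\,\|v\|_\Sigma\le\tfrac12\|v\|_\Sigma^2+8M^2g .
\]
Let $v_t=\nabla A_t(z_t)$. Differentiating the definition of $A_{t-1}$ gives $(I+h_t\Sigma_t)v_{t-1}=v_t+h_t\nabla g_t$. Take the inner product with $v_{t-1}$ and use the last display. This yields
\[
\|v_{t-1}\|^2+h_t\|v_{t-1}\|_{\Sigma_t}^2\le\|v_t\|^2+16M^2h_tg_t .
\]
Summing, we find that along every trajectory
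\begin{equation}\label{eq:energy}
\|v_t\|^2+\sum_{j>t}h_j\|v_{j-1}\|_{\Sigma_j}^2\le16M^2A_t .
\end{equation}
This proves the gradient bound in the lemma.

\paragraph{A pathwise bound for $V$.}
Suppose $z_j\in\cT_j$ for all $t\le j\le s$. Divide \eqref{eq:lyap}, with $b=0$, by $h_j$ and sum. The $\Phi$ terms telescope, so
\begin{equation}\label{eq:budget}
\sum_{j=t+1}^s\frac{\kappa_j^\star}{h_j}\le\Phi_t-\Phi_s+\frac{ML}2\le ML .
\end{equation}
On $\cT_t$ we can compare $V$ with $\kappa^\star$. We have $w^\star=h\chi-\frac{h^2}2(\|\Delta\|^2-S)$. By \eqref{eq:wstar}, $|w^\star|\le1$ when $U\le M$, and $|w^\star|\le2hU$ otherwise. Use $x^2\le3(e^x-1-x)$ for $|x|\le1$, and $\av{e^{w^\star}-1-w^\star}=e^{\kappa^\star}-1\le2\kappa^\star$. Then
\[
h^2V\le2\av{(w^\star)^2}+h^4\av{U^2}\le12\kappa^\star+Ch^2\qquad\text{on }\cT_t .
\]
Let $\cG_t$ be the event that $z_j\in\cT_j$ for all $j\ge t$. Apply \eqref{eq:budget} to all but the last of the steps for which $\cG_t$ holds. For the last one, use $hV\le C\oh M^2\le M$. For an absolute constant $C_1\ge8$, we obtain
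\begin{equation}\label{eq:Vbudget}
\sum_{t=2}^Th_tV_t\one_{\cG_t}\le B:=C_1ML .
\end{equation}

\paragraph{Changes of measure.}
Let $\PP_t$ be the law of the whole trajectory when $z_t\sim p_t$, and use $\E_t$ for its expectation. Then
\begin{equation}\label{eq:RN}
\frac{\mathrm d\PP_t}{\mathrm d\PP_s}=\exp\Big(\sum_{j=t+1}^s\xi_j^\star\Big)\qquad(t\le s).
\end{equation}
By \eqref{eq:xistar} and \eqref{eq:budget}, this ratio is at most $e^{\oh ML}\le2$ if $z_j\in\cT_j$ for $t\le j\le s$. Split $\cG_t^c$ according to the smallest $s\ge t$ with $z_s\notin\cT_s$. By Cauchy--Schwarz and Lemma~\ref{lem:step},
\begin{equation}\label{eq:Gc}
\PP_t(\cG_t^c)\le\eta+2\sum_{s>t}\PP_{s-1}(z_s\notin\cT_s)
=\eta+2\sum_{s>t}\E_s\big[e^{\xi_s^\star}\one_{\cT_s^c}\big]\le3T\sqrt\eta .
\end{equation}
Set $\ell=48B$, $n=\lceil2L\rceil$ and $A_\star=3n\ell\le CML^2$. On $\cG_t$ we have $\sum_{j>t}\lambda_j\le\oh(A_t+ML)/2$. Since $\oh ML^2\le c_*$,
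\begin{equation}\label{eq:compare}
\frac{\mathrm d\PP_t}{\mathrm d\PP_T}\le2\ \text{ on }\cG_t,\qquad
\frac{\mathrm d\PP_t}{\mathrm d\PP_T}\ge\frac12\ \text{ on }\cG_t\cap\{A_t\le A_\star\}.
\end{equation}

\paragraph{Integration by parts.}
For fixed $u$, we have $\operatorname{div}_z(\varphi(z-u)\Delta)=-\varphi(z-u)\chi$ and $\nabla_z\chi=\Delta-\Sigma(\zeta-\Delta)+\nabla S$. Since $\av\Delta=0$, it follows that
\[
\operatorname{div}\big(p_t\av{\chi\Delta}\big)=p_t\big\langle\Delta^\top\nabla_z\chi-\chi^2\big\rangle=p_t\big(S+\|\Sigma\|_\Fro^2-V\big).
\]
Let $\psi\ge0$ be a bounded $C^1$ function with bounded gradient. Multiply by $\psi$ and integrate. There is no boundary term, because $\mu$ has bounded support. Using $g\le\|\Sigma\|_\Fro^2$ and Cauchy--Schwarz for the posterior, we get
\begin{equation}\label{eq:ibp}
\E_t[\psi g]\le\E_t\big[\psi V+\sqrt V\,\|\nabla\psi\|_\Sigma\big].
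\end{equation}
This plays the role that the covariance identity of stochastic localization plays in \cite{benton,lwcc}, but it allows a weight $\psi$.

\paragraph{A recursion for the tail.}
We argue as in the good-$\lambda$ method of \cite{bg}. Let
\[
A^\circ=\sum_{t=2}^Th_tg_t\one_{\cG_t},\qquad \omega(x)=\PP_T(A^\circ>x).
\]
On $\cG_t$ we have $A_{t-1}\le A^\circ$. Fix $x\in[0,A_\star-3\ell]$. Choose a $C^1$ function $\vartheta:\R\to[0,1]$ that equals $1$ on $[x+\ell,x+2\ell]$, vanishes outside $(x,x+3\ell)$, and has $|\vartheta'|\le2/\ell$. Let $\psi_t=\vartheta\circ A_{t-1}\circ\phi_t^\star$. Both $\psi_t$ and $\nabla\psi_t$ vanish unless $x<A_{t-1}\le A_\star$, and
\begin{equation}\label{eq:gradpsi}
\|\nabla\psi_t\|_{\Sigma_t}\le\frac2\ell(1+h_tS_t)\|v_{t-1}\|_{\Sigma_t}.
\end{equation}
Apply \eqref{eq:ibp} to $\psi_t$, multiply by $h_t$, and sum over $t$. We estimate both sides.

For the left side, note that each increment $h_tg_t$ is at most $4\oh M^2\le\ell/2$. If $A^\circ>x+3\ell$, the partial sums of $A^\circ$ cross $[x+\ell,x+2\ell]$, and so $\sum_th_t\psi_tg_t\one_{\cG_t}\ge\ell/2$. By \eqref{eq:compare}, the left side is at least $\frac\ell4\omega(x+3\ell)=12B\,\omega(x+3\ell)$.

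For the right side, first restrict to the events $\cG_t$. By \eqref{eq:Vbudget}, \eqref{eq:gradpsi}, \eqref{eq:energy} and Cauchy--Schwarz, every trajectory satisfies
\[
\sum_th_t\big(\psi_tV_t+\sqrt{V_t}\,\|\nabla\psi_t\|_{\Sigma_t}\big)\one_{\cG_t}
\le\Big(B+\frac4\ell\sqrt B\sqrt{16M^2A_\star}\Big)\one_{A^\circ>x}
=\big(B+4M\sqrt n\big)\one_{A^\circ>x}.
\]
Since $4M\sqrt n\le B$, this part contributes at most $4B\,\omega(x)$ by \eqref{eq:compare}.

On $\cG_t^c$, use $\|v_{t-1}\|_{\Sigma_t}\le4M\sqrt{S_tA_\star}$, which holds wherever $\nabla\psi_t\ne0$. The integrand is then at most $V+C\sqrt{MVS}\,(1+hS)$. By Lemma~\ref{lem:typical}, its norm in $L^2(p_t)$ is at most $CM^2$. By \eqref{eq:Gc} and \eqref{eq:negligible}, this part contributes at most $CLM^2(3T\sqrt\eta)^{1/2}\le e^{-2L}$.

Altogether,
\[
\omega(x+3\ell)\le\tfrac13\,\omega(x)+e^{-2L}.
\]
Iterating $n$ times gives $\omega(A_\star)\le3^{-n}+2e^{-2L}\le3e^{-2L}$. Finally, by \eqref{eq:Gc} and \eqref{eq:compare},
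\[
p_t(A_t+h_tg_t>A_\star)\le\PP_t(\cG_t^c)+2\omega(A_\star)\le7e^{-2L}\le e^{-L},
\]
as claimed.\qed

\section{Proofs of Corollary~\ref{cor:kl} and Theorem~\ref{thm:lower}}\label{app:other}

\subsection{Proof of Corollary~\ref{cor:kl}}

Write $p=p_1$, $q=q_1$ and $\gamma=\gamma_+$. As before, $T$ is large, so $\gamma\ge\gamma_-$. By \eqref{eq:init}, $\cE_+=\cE\le3T^{-c_\delta}$. Where $q>(1+2\gamma)p$, we have $\sqrt q-\sqrt{(1+\gamma)p}\ge\gamma\sqrt q/3$. Where $q<(1-2\gamma)p$, we have $\sqrt{(1-\gamma)p}-\sqrt q\ge\gamma\sqrt p/2$. By Theorem~\ref{thm:main}, the union $\cB$ of these two sets satisfies
\[
\max\{p(\cB),q(\cB)\}\le13\,\cE^2/\gamma^2\le T^{-c_\delta}.
\]
This is the first claim.

The sum of the two divergences is $\int(q-p)\log(q/p)$. The part outside $\cB$ is at most $8\gamma^2$. For the part inside $\cB$, let $R_1=a_1T^{c_R}\le T^{c_R+c_0/2}$. Since $h_ta_t=a_{t-1}-a_t$, every trajectory satisfies
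\[
\|z_T-z_1\|\le R_1,\qquad 0\le\sum_t\log\det(I+h_t\Sigma_t)\le R_1^2 .
\]
Hence $|\log q(z)|+|\log p(z)|\le C(\|z\|^2+R_1^2+d)$. The $L^2$ norm of this bound under $p$ or $q$ is at most $CT^{2c_R+c_0}$. By Cauchy--Schwarz, the part inside $\cB$ is at most $CT^{2c_R+c_0-c_\delta/2}\le CT^{-3}\le\gamma^2$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We use an orthogonal code whose decoding threshold falls at the last step. Brief spikes of the posterior covariance at such thresholds are described for random codes in \cite{settle}. Here we compute their effect on the density of the sampler.

\paragraph{The target.}
Let $\rho$ exceed a large absolute constant, and assume $\oh\rho^2\le1/7$. Fix $\theta=10^{-3}$ and a small constant $c_3>0$ to be chosen last. The constants $C$ and $c_4$ below do not depend on $c_3$. Put
\[
\nu=\theta e^{-\rho^2/2},\qquad d=\lceil c_3/\nu\rceil,\qquad
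\mu\propto\delta_0+\nu\sum_{j=1}^d\delta_{(\rho/a_1)\mathbf e_j},
\]
where $\mathbf e_1,\dots,\mathbf e_d$ is the standard basis and $\delta_x$ is a point mass. Then $c_3\le d\nu\le2c_3$, and $\mu$ has at most $e^{\rho^2}$ atoms. We claim that, for an absolute constant $c_5\in(0,1/4)$, some set $\cB$ satisfies
\begin{equation}\label{eq:claim}
p_1(\cB)\ge c_5/\rho\qquad\text{and}\qquad q_1\ge(1+c_5\oh\rho^2)\,p_1\ \text{ on }\cB .
\end{equation}

\paragraph{The dynamics.}
Let $\rho_t=\rho a_t/a_1$ and $\sigma_t=\rho-\rho_t$. Then $\sigma_t-\sigma_{t-1}=h_t\rho_t\le1$. Consider the trajectory that ends at $z_1=y$, where $\max_j|y_j|\le2\rho$. The posterior odds and the posterior probability of atom $j\ge1$ are
\[
o_{t,j}=\nu e^{\rho_tz_{t,j}-\rho_t^2/2},\qquad \pi_{t,j}=\frac{o_{t,j}}{1+\sum_lo_{t,l}},
\]
and the update is $z_{t-1,j}=z_{t,j}+h_t\rho_t\pi_{t,j}$. Hence $y_j-\sigma_t\le z_{t,j}\le y_j$, and
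\[
o_{t,j}=\bar o_{t,j}\,e^{-s},\qquad \bar o_{t,j}:=\nu e^{\rho_ty_j-\rho_t^2/2},\qquad
s:=\rho_t(y_j-z_{t,j})\in[0,\rho_t\sigma_t].
\]
In one step, the log-odds change by
\[
x_{t,j}=h_t\big[\rho_t(y_j-\rho_t)-s-h_t\rho_t^2/2+(1+h_t)\rho_t^2\pi_{t,j}\big],\qquad |x_{t,j}|\le7\oh\rho^2\le1 .
\]
Therefore $\kappa_t^\star\le\sum_j\pi_{t,j}(e^{x_{t,j}}-1-x_{t,j})\le\sum_j\pi_{t,j}x_{t,j}^2$. Using $\pi_{t,j}\le o_{t,j}$ and $s^2e^{-s}\le s\le\rho\rho_t$, we get
\begin{equation}\label{eq:kup}
\kappa_t^\star\le h_t^2\sum_{j=1}^d\Big(6\rho\rho_t\,\bar o_{t,j}\big[(y_j-\rho_t)^2+2\big]+8\rho_t^4\pi_{t,j}^3\Big).
\end{equation}
Also $h_tS_t\le\oh\rho^2\le1$, and $x-\log(1+x)\ge x^2/4$ on $[0,1]$. Keeping only the $(1,1)$ entry of $\Sigma_t$ gives
\begin{equation}\label{eq:llow}
\lambda_t\ge\tfrac14h_t^2\|\Sigma_t\|_\Fro^2\ge\tfrac14h_t^2\rho_t^4\pi_{t,1}^2(1-\pi_{t,1})^2 .
\end{equation}

\paragraph{The coordinates $j\ge2$.}
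After summing \eqref{eq:kup} over $t$, these coordinates contribute at most $\oh\,\Gamma$, where
\[
\Gamma=\sum_{t=2}^T\sum_{j\ge2}h_t\Big(6\rho\rho_t\,\bar o_{t,j}\big[(y_j-\rho_t)^2+2\big]+8\rho_t^4\min\{\bar o_{t,j},1\}^3\Big).
\]
Let $y_2,\dots,y_d$ be independent standard Gaussians. Then $\E\big[\bar o_{t,j}((y_j-\rho_t)^2+2)\big]=3\nu$. We also have
\begin{equation}\label{eq:cube}
\E\min\{\bar o_{t,j},1\}^3\le C\nu\rho^{-1}e^{-\sigma_t^2/8}.
\end{equation}
For $\rho_t\le\rho/2$, this follows from $\E\bar o_{t,j}^2=\nu^2e^{\rho_t^2}\le\nu e^{-\rho^2/4}$. For $\rho_t\ge\rho/2$, let $\bar y=(\rho^2+\rho_t^2)/(2\rho_t)$. Then $\rho\le\bar y\le5\rho/4$, $\bar y^2\ge\rho^2+\sigma_t^2$ and $\bar o_{t,j}\le e^{\rho_t(y_j-\bar y)}$. Since $\varphi(x)\le\varphi(\bar y)e^{-\bar y(x-\bar y)}$, the expectation is at most
\[
\varphi(\bar y)\Big(\frac1{3\rho_t-\bar y}+\frac1{\bar y}\Big)\le\frac{5\varphi(\bar y)}\rho,
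\]
which proves \eqref{eq:cube}. Comparison with an integral gives $\sum_th_t\rho_te^{-\sigma_t^2/8}\le C$, and $\sum_th_t\rho_t\le\rho$. Hence $\E\Gamma\le Cc_3\rho^2$.

Let $\cB_1$ be the set of $y$ such that
\[
\rho\le y_1\le\rho+\frac1\rho,\qquad \max_{j\ge2}|y_j|\le2\rho,\qquad
\sum_{j\ge2}\bar o_{1,j}\le\frac\theta2,\qquad \Gamma\le10\,\E\Gamma .
\]
For small $c_3$, a union bound and Markov's inequality show that the last three conditions hold together with Gaussian probability at least $1/2$. The mixture component of atom $1$ then gives $p_1(\cB_1)\ge\nu/(C\rho)$. Define $\cB_j$ by exchanging coordinates $1$ and $j$. These sets are disjoint, because the third condition forces $y_j<\rho$ for $j\ge2$. Their union $\cB$ therefore has $p_1(\cB)\ge c_3/(C\rho)$.

\paragraph{The first coordinate.}
Let $y\in\cB_1$. Then $\theta e^{-\sigma_t^2/2}\le\bar o_{t,1}\le e\theta e^{-\sigma_t^2/2}$, and so $\pi_{t,1}\le1/256$. For $j=1$, the first term in \eqref{eq:kup} sums to at most
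\[
C\oh\rho\sum_th_t\rho_t(1+\sigma_t^2)e^{-\sigma_t^2/2}\le C\oh\rho .
\]
The second term is at most $h_t^2\rho_t^4\pi_{t,1}^2/32$, while \eqref{eq:llow} gives $\lambda_t\ge h_t^2\rho_t^4\pi_{t,1}^2/16$. Since $q_T=p_T$, equations \eqref{eq:RN} and \eqref{eq:xistar} give
\begin{equation}\label{eq:ratio}
\log\frac{q_1(y)}{p_1(y)}=\sum_{t=2}^T(\lambda_t-\kappa_t^\star)
\ge\frac1{32}\sum_{t=2}^Th_t^2\rho_t^4\pi_{t,1}^2-C\oh\rho-Cc_3\oh\rho^2 .
\end{equation}

Consider the steps with $\sigma_t\le1/\rho$. For these, $\rho_t\ge\rho/2$, $o_{t,1}\ge\theta e^{-2}$ and $\bar o_{t,j}\le e^3\bar o_{1,j}$. So $\sum_jo_{t,j}\le1$ and $\pi_{t,1}\ge\theta e^{-2}/2$. The sum of $h_t\rho_t$ over these steps is at least $1/\rho-\oh\rho\ge1/(2\rho)$, and $h_t\ge\oh/6$ by Lemma~\ref{lem:schedule}. The first term on the right of \eqref{eq:ratio} is thus at least $c_4\oh\rho^2$ for an absolute constant $c_4>0$. Choosing $c_3$ small and $\rho$ large proves \eqref{eq:claim} on $\cB_1$, and by symmetry on $\cB$.

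\paragraph{Conclusion.}
Part (a) follows from \eqref{eq:claim} with $\rho^2=k\log T$.

For part (b), take $\rho^3=(k\log T)/2$ and $n=\lceil\rho\rceil$, and use the target $\mu^{\otimes n}$. It has at most $e^{n\rho^2}\le T^k$ atoms, and the sampler acts independently on its $n$ blocks. Shrink $\cB$ so that $p_1(\cB)=c_5/n$, and put $\epsilon=c_5\oh\rho^2\le1$. The event that no block lies in $\cB$ shows that
\[
\TV(p_{X_1},p_{Y_1})\ge\Big(1-\frac{c_5}n\Big)^n-\Big(1-\frac{(1+\epsilon)c_5}n\Big)^n\ge c_5(1-2c_5)\,\epsilon\ge\frac{c'k^{2/3}}T .
\]
In both parts the squared norm of each atom is at most $k\log T/a_1^2\le1$.\qed

\section{Technical lemmas}

\begin{lemma}\label{lem:schedule}
For large $T$, we have $\oh/6\le h_t\le\oh$ for $2\le t\le T$, and $\oa_T\le T^{-c_1/3}$.
\end{lemma}

\begin{proof}
Upper bounds of this kind are in \cite{lwcc}. Let $x=\oh/2$ and $n_t=\min\{\beta_1(1+x)^{t-1},1\}$, so that $\beta_t=xn_t$ for $t\ge2$. Summing a geometric series gives $1-\oa_{t-1}\le\min\{1,\sum_{j<t}\beta_j\}\le n_t$. Since $n_{j+1}-n_j\le xn_j$, we also have $\sum_{j<t}\beta_j\ge\beta_1+n_t-n_2\ge(1-x)n_t$. Hence $1-\oa_{t-1}\ge1-e^{-(1-x)n_t}\ge n_t/2$. It follows that
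\[
(1+h_t)^2-1=\frac{\beta_t}{\alpha_t(1-\oa_{t-1})}\in[x,4x],
\]
which gives the bounds on $h_t$. Because $c_1\ge4c_0$, we have $n_t=1$ whenever $t-1\ge T/2$. So $\oa_T\le e^{-xT/3}=T^{-c_1/3}$.
\end{proof}

\begin{lemma}\label{lem:H}
The quantity $\Hel_+(\nu\|\nu')$ is nondecreasing in $\nu$, is nonincreasing in $\nu'$, and satisfies the triangle inequality. For every measurable map $\phi$ and every finite measure $\nu_0$,
\[
\Hel_+(\phi_\#\nu\|\phi_\#\nu')\le\Hel_+(\nu\|\nu'),\qquad
\Hel_+(\nu+\nu_0\|\nu')^2\le\Hel_+(\nu\|\nu')^2+|\nu_0| .
\]
\end{lemma}

\begin{proof}
Monotonicity is clear, and the triangle inequality follows from Minkowski's inequality. The function $s\mapsto(\sqrt s-1)_+^2$ has derivative $(1-s^{-1/2})_+$, which is nondecreasing and lies in $[0,1]$. So $(x,y)\mapsto(\sqrt x-\sqrt y)_+^2$ is jointly convex and is $1$-Lipschitz in $x$. Convexity and the conditional Jensen inequality give the first bound. The Lipschitz property gives the second.
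\end{proof}

\end{document}
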